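# Spatial Queues with Voronoi Shifts: The Only Balanced Gauge Strategies in Dimension Two and Higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** Place $N$ servers uniformly at random in $[0,1]^d$, and let each arriving customer move, with probability $p>0$, to a uniformly chosen one of the $k$ servers that are cheapest to reach. We ask which travel costs avoid overloading the servers. Each customer draws a random cost function, or gauge, which need only be measurable and positively homogeneous, with a unit ball of finite positive volume. Fix $d\ge2$, $k$, $p$ and the law of the gauge. We prove that the fraction of overloaded servers vanishes at every subcritical load if and only if, up to null sets, the unit ball is a linear image of a Euclidean ball that has the customer at an independent uniform boundary point. For $k=1$ and the identity map, this is the rule "drive in a uniformly random direction until you enter another Voronoi cell". These rules balance every configuration of servers exactly. Every other gauge strategy overloads a positive fraction of the servers at some load below one.

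## 1 Introduction

When customers may leave a service station for a nearby one, the geometry of the network decides where the work ends up. Stations with equal demand and equal capacity can then carry very different loads. Electric vehicle charging is an example. If drivers try the closest alternative station, then a station that is closest to several others collects more traffic than it sends away.

Kumar and Leskelä [5] introduced a model of this effect. They place $N$ stations uniformly in $[0,1]^d$ and let each customer shift, with probability $p$, to one of the $k$ nearest stations. They prove a law of large numbers and a central limit theorem for the fraction of overloaded stations. For $d=k=1$ and load close to one, the limit is $1/4$. They also observe that on the line the overload disappears if a customer first picks a direction, left or right, and then takes the nearest station in that direction.

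This observation raises a question. Is there a way of choosing a nearby station in the plane, or in higher dimensions, that does what the left-right strategy does on the line? If so, what are all such ways? Natural candidates include the nearest station in a random half-space, in a random sector, or in a random norm. We show that all of these fail, and we determine the strategies that succeed.

A related line of work concerns shifts between the points of a stationary point process. Mecke [9] showed that bijective shifts preserve the Palm distribution. Last and Thorisson [7] showed that a randomised shift preserves it exactly when every point receives unit mass. Bijective shifts in higher dimensions were constructed in [2, 3, 4], using trees, matchings and succession lines built from the configuration. These constructions coordinate the choices made at different points, whereas our customers follow their own preferences. On the line, Muratov and Zuyev [10] classify a different kind of shift, in which the points themselves move.

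The geometric ingredients also have precedents. Our balanced strategy weights each Voronoi neighbour by the solid angle of the common facet. O'Keeffe [11] used these weights to define coordination numbers in crystals. Their symmetry comes from a reflection argument of the kind that Steinitz [13] used for circumscribed polyhedra.

The closest result to our converse is a theorem of Arnold and Tabachnikov [1, Theorem 3] on billiards. It says that a smooth closed strictly convex hypersurface with a non-vanishing normal field $\mathbf n$ satisfying $\mathbf n(x)\cdot(y-x)=-\mathbf n(y)\cdot(y-x)$ is an ellipsoid. In our setting this corresponds to a single smooth convex shape for which the start and the end of a shift are exchangeable. We assume neither smoothness, convexity nor exchangeability, and we allow arbitrary mixtures of shapes, whose imbalances might a priori cancel. One step of our proof is a trace form of the Cramér–Rao inequality of Lutwak, Yang and Zhang [8].

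More precisely, each of our customers draws a random star-shaped region and inflates it around the station of arrival until it meets other stations. For $d\ge2$, we show that balance forces the region to be convex, then forces it to be an ellipsoid, and finally determines the law of the customer's position on its boundary. The last step has no counterpart on the line, where customers may favour one direction. To our knowledge, this classification problem has not been considered before.

Section 2 describes the model and states the results. Section 3 collects facts on cone measures and reduces the problem to a Poisson process. The proofs for general dimension are in Section 4 and those for one dimension are in Section 5. Section 6 computes the extra travel that balance requires, and Section 7 discusses the assumptions and some open questions.

## 2 System model and main results

### 2.1 Model description

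We write $|D|$ for the volume of a set, $\|v\|$ for the Euclidean norm, $B$ for the closed unit ball, and $B_R=RB$. As in [5], the station locations $X_1,\dots,X_N$ are independent and uniform in $[0,1]^d$. Every station has exogenous arrival rate $\lambda$ and service rate $\mu$.

**Definition 2.1.** A *gauge* is a Borel function $\gamma:\mathbb R^d\to[0,\infty]$ that vanishes exactly at $0$, satisfies $\gamma(tv)=t\gamma(v)$ for $t>0$, and has a *search region* $K=\{\gamma\le1\}$ with $0<|K|<\infty$.

The value $\gamma(v)$ is the cost of the displacement $v$. The region $K$ may be non-convex or unbounded. Multiplying $\gamma$ by a constant does not change any ranking, so we always take $|K|=1$. A random gauge is assumed to be jointly measurable in the randomness and in $v$.

**Definition 2.2.** Fix $k\ge1$, $p\in(0,1]$ and the law of a random gauge. Under the *$(k,p,K)$-strategy*, a customer arriving at station $i$ stays there with probability $1-p$. Otherwise the customer draws a gauge $\gamma$ and a uniform rank $J\in\{1,\dots,k\}$, independently of each other and of everything else. The customer then joins the station $j\ne i$ with the $J$-th smallest cost $\gamma(X_j-X_i)$. If fewer than $J$ other stations have finite cost, the customer stays at $i$.

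Ties between finite costs have probability zero, because the level sets $\{\gamma=t\}$ are null. When $K$ is a centred ball, this is the $(k,p)$ nearest neighbour shift (NNS) strategy of [5]. When $d=k=1$ and $K$ is chosen at random from $[-1,0]$ and $[0,1]$, it is their left-right strategy.

Let $P_{ij}$ be the probability, given the locations, that a customer arriving at $i$ joins $j$. The effective arrival rates and the fraction of overloaded servers are
$$
\lambda_{\rm eff}(j)=\lambda\sum_{i=1}^NP_{ij},\qquad \mathcal O_N=\frac1N\,\#\{j:\lambda_{\rm eff}(j)>\mu\}.
$$
We call a strategy *balanced* if $\mathcal O_N\to0$ in probability whenever $\lambda<\mu$.

### 2.2 Main results for general dimension

**Definition 2.3.** A *Voronoi shift* is a $(k,p,K)$-strategy with
$$
K=A(B+U),
$$
where $U$ is uniform on the unit sphere and $A$ is an independent random matrix with $|\det A|=1/|B|$. A random search region is of *Voronoi type* if it almost surely agrees with such a region up to a null set.

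Suppose that $A$ is a multiple of the identity and $k=1$. The customer then inflates a ball through the station of arrival, with its centre moving in direction $U$. The first station met is the one whose Voronoi cell the centre enters first. For $d=1$ this is the symmetric left-right strategy.

**Theorem 2.1.** *Let $d\ge1$. For a Voronoi shift and any finite set of distinct station locations, the matrix $(P_{ij})$ is symmetric. Hence $\lambda_{\rm eff}(j)=\lambda$ for every $j$.*

Our main result is that for $d\ge2$ no other gauge strategy is balanced, even in the asymptotic sense.

**Theorem 2.2.** *Consider $N$ uniform stations in $[0,1]^d$, $d\ge2$, under a $(k,p,K)$-strategy that does not depend on $N$.*

*(i) If $K$ is of Voronoi type, then $\mathcal O_N=0$ almost surely for all $N$ and all $\lambda\le\mu$.*

*(ii) If $K$ is not of Voronoi type, then there are constants $\rho_0<1$ and $\delta>0$ such that*
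$$
\mathbb P(\mathcal O_N\ge\delta)\to1\qquad\text{whenever }\lambda/\mu\ge\rho_0 .
$$

In particular, no mixture of norms is balanced, and neither is a nearest neighbour search within a random sector or half-space. Driving to the next Voronoi cell is balanced only if the direction is exactly uniform.

The classification also gives the least travel compatible with balance. We state this for the infinite system, where the stations are the origin and the points of a unit-rate Poisson process.

**Corollary 2.3.** *Let $d\ge2$. In the infinite system, the mean Euclidean length of a shift under a balanced $(k,p,K)$-strategy is at least*
$$
\beta_d=\frac{4\,\Gamma(\frac d2+1)\,\Gamma(d-1)}{\Gamma(\frac{d-1}2)\,\Gamma(d+\frac12)}
$$
*times its value under the $(k,p)$-NNS strategy. Equality holds exactly when the ellipsoid $AB$ is almost surely a ball.*

### 2.3 Main results for one dimension

On the line, a search region is an interval of length one that contains $0$.

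**Theorem 2.4.** *Let $d=1$. If $K\in\{[-1,0],[0,1]\}$ almost surely, with arbitrary probabilities, then $\mathcal O_N\le2k/N$ almost surely for all $\lambda\le\mu$. For every other law of $K$, the conclusion of Theorem 2.2(ii) holds.*

A boundary term is needed here. If $k=1$ and customers go left and right with probabilities $\ell\ne r$, then the two end stations receive the rates $\lambda(1\pm(\ell-r))$. These two stations should therefore be excepted in [5, Theorem 2.3].

## 3 Cone measures and the Poisson limit

### 3.1 Cone measures

For a Borel set $D$ with $0<|D|<\infty$, write $D[f]=\int_Df$. For $c\in\mathbb R^d$ put
$$
T_c\varphi(z)=\varphi(z)+\tfrac1d(z-c)\cdot\nabla\varphi(z)=\tfrac1d\operatorname{div}\big((z-c)\varphi(z)\big),\qquad T=T_0 .
$$
This operator satisfies
$$
\frac{\rm d}{{\rm d}s}\big[s\,\varphi(c+s^{1/d}v)\big]=(T_c\varphi)(c+s^{1/d}v). \tag{1}
$$
Define the distribution
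$$
\sigma_{D,c}(\varphi)=D[T_c\varphi]/|D|,\qquad\varphi\in C_c^\infty(\mathbb R^d).
$$
The definition commutes with translations and dilations of the pair $(D,c)$.

Given $\gamma$, let $Z$ be uniform in $K$, and put
$$
Y=Z/\gamma(Z),\qquad C=K-Y .
$$
Thus $C$ is the search region as seen from the destination, and the customer starts from the point $-Y\in C$. We use three standard facts.

- **Fact 1.** For a fixed gauge and Borel $\varphi\ge0$,
$$
\int_{\{\gamma<\infty\}}\varphi(v)\,{\rm d}v=\int_0^\infty\mathbb E\,\varphi(s^{1/d}Y)\,{\rm d}s. \tag{2}
$$
Indeed, by homogeneity the set $\{v\neq 0:\gamma(v)^d\le s,\ v/\gamma(v)\in E\}$ has volume $s\,\mathbb P(Y\in E)$. Taking $\varphi=\mathbf 1_B$ gives $\mathbb E\|Y\|^{-d}\le|B|$.

- **Fact 2.** Given $\gamma$, the law of $Y$ is $\sigma_{K,0}$. Indeed, (2) and (1) give $K[T\varphi]=\int_0^1\mathbb E\,T\varphi(s^{1/d}Y)\,{\rm d}s=\mathbb E\,\varphi(Y)$.

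- **Fact 3.** Let $S$ be a convex body with volume $1$ and centroid $0$. Almost every $y\in\partial S$ has a unique outer unit normal $n(y)$ [12, Section 2.2]. Put
$$
y^*=\frac{n(y)}{n(y)\cdot y},\qquad M=(d+2)\int_Szz^{\mathsf T}\,{\rm d}z .
$$
For $c\in S$, the divergence theorem shows that $\sigma_{S,c}$ is the probability measure on $\partial S$ with surface density $\frac1d(y-c)\cdot n(y)$. Applying $T_c$ to $z$ and $zz^{\mathsf T}$, and using $\int_{\partial S}n=0$, we get
$$
\sigma_{S,c}=(1-c\cdot y^*)\,\sigma_{S,0},\quad\int y\,{\rm d}\sigma_{S,c}=-\frac cd,\quad\int yy^{\mathsf T}{\rm d}\sigma_{S,c}=\frac Md,\quad\int y^*{\rm d}\sigma_{S,0}=0. \tag{3}
$$

### 3.2 The load of a typical station

If $\gamma(-x)<\infty$, a customer starting at $x$ has searched the region $C_x=x+\gamma(-x)K$ on reaching the origin. For a locally finite set $\omega\not\ni0$ and radii $r\le R\le\infty$, put
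$$
L_{r,R}(\omega)=\frac1k\sum_{x\in\omega\cap B_r}\mathbb P_\gamma\Big(\gamma(-x)<\infty,\ \#\big((\omega\setminus\{x\})\cap C_x\cap B_R\big)<k\Big),
$$
where $\mathbb P_\gamma$ averages over the gauge only. Let $\Xi$ be a unit-rate Poisson process and let $L=L_{\infty,\infty}(\Xi)$.

For a Poisson process $\Xi_\varrho$ with intensity function $\varrho$, the Mecke formula [6, Theorem 4.1] and (2) give
$$
\mathbb E\,L_{\infty,\infty}(\Xi_\varrho)=\int_0^\infty\mathbb E\Big[\varrho(-s^{1/d}Y)\,w\big((s^{1/d}C)[\varrho]\big)\Big]{\rm d}s,\qquad w(u)=\frac1k\sum_{j=0}^{k-1}e^{-u}\frac{u^j}{j!}. \tag{4}
$$
In particular, $\mathbb EL=\int_0^\infty w=1$.

**Proposition 3.1.** *Let $d\ge1$, and define $L_N(i)$ by $\lambda_{\rm eff}(i)=\lambda(1-p+pL_N(i))$. Then $L_N(1)\to L$ in distribution. If $\theta=1+\frac1p(\frac\mu\lambda-1)$ is not an atom of $L$, then $\mathcal O_N\to\mathbb P(L>\theta)$ in probability.*

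*Proof.* Put $\omega_N^i=\{N^{1/d}(X_j-X_i):j\ne i\}$. Counting only the customers who come from other stations gives $L_N(i)\ge L_{\infty,\infty}(\omega_N^i)$. Every customer joins some queue, so $\sum_iL_N(i)=N$ and $\mathbb EL_N(i)=1$.

Fix $r\le R<\infty$. Given $X_i$, the points of $\omega_N^i$ are independent with density at most $1/N$. Hence
$$
0\le\mathbb E\big[L_{r,R}(\omega_N^i)-L_{r,\infty}(\omega_N^i)\big]\le\varepsilon_{r,R}:=\int_{B_r}\mathbb E\big[\mathbf 1\{\gamma(-x)<\infty\}\min(1,|C_x\setminus B_R|)\big]{\rm d}x .
$$
By dominated convergence, $\varepsilon_{r,R}\to0$ as $R\to\infty$. Both $L_N(i)$ and $L_{r,R}(\omega_N^i)$ are at least $L_{r,\infty}(\omega_N^i)$, so
$$
\mathbb E\big|L_N(i)-L_{r,R}(\omega_N^i)\big|\le1-\mathbb EL_{r,R}(\omega_N^i)+2\varepsilon_{r,R}. \tag{5}
$$
The same bound holds with $L$ and $\Xi$ in place of $L_N(i)$ and $\omega_N^i$.

The pair $(\omega_N^1\cap B_R,\ \omega_N^2\cap B_R)$ converges in total variation to two independent copies of $\Xi\cap B_R$. The functional $L_{r,R}$ depends only on the points in $B_R$. It is bounded by their number, which is uniformly integrable. Therefore
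$$
\mathbb EL_{r,R}(\omega_N^i)\to\mathbb EL_{r,R}(\Xi)\ge\mathbb EL_{r,\infty}(\Xi),
$$
and the last quantity tends to $1$ as $r\to\infty$.

Let $N$, then $R$, then $r$ tend to infinity in (5). It follows that $(L_N(1),L_N(2))$ converges in distribution to two independent copies of $L$. Station $i$ is overloaded exactly when $L_N(i)>\theta$. By exchangeability, $\mathbb E\mathcal O_N\to\mathbb P(L>\theta)$ and $\mathbb E\mathcal O_N^2\to\mathbb P(L>\theta)^2$. ∎

## 4 Proofs for general dimension

### 4.1 Voronoi shifts

*Proof of Theorem 2.1.* Condition on $A$ and apply $A^{-1}$ to the locations. This reduces the problem to the region $B+U$ and some distinct locations $x_1,\dots,x_N$.

Fix $i\ne j$, and let $H_{ij}$ be the hyperplane bisecting $x_i$ and $x_j$. The set $x_i+t(B+U)$ is the ball through $x_i$ with centre $x_i+tU$. Hence $j$ has finite cost exactly when the ray from $x_i$ in direction $U$ meets $H_{ij}$, say at $z$. The other stations of smaller cost are those strictly closer to $z$ than $x_i$ is. A tie requires $z\in H_{ij}\cap H_{il}$ for a third station $l$, which has probability zero.

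Let $F_{ij}$ be the set of $z\in H_{ij}$ such that fewer than $k$ stations are strictly closer to $z$ than $x_i$ is. Then $F_{ij}=F_{ji}$ and
$$
P_{ij}=\frac pk\,\mathbb P\big(\text{the ray from $x_i$ in direction $U$ meets }F_{ij}\big).
$$
Reflection in $H_{ij}$ fixes $F_{ij}$, exchanges $x_i$ and $x_j$, and preserves the law of the direction. So $P_{ij}=P_{ji}$. The rows of $P$ sum to one, and hence so do its columns. ∎

In Sections 4.2–4.5 we assume that **$L=1$ almost surely** and determine the law of $K$. The condition $d\ge2$ is needed only in Section 4.5.

### 4.2 An identity for the search region

Let $\mathcal F$ be the space of $C^1$ functions on $\mathbb R^d$ that are equal to a constant outside a compact set. For $f\in\mathcal F$ put
$$
\dot C[f]=f(-Y)-C[Tf].
$$
Informally, this is the rate of change of $C[f]$ when volume is added at the customer's position and the set is shrunk back to unit volume.

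**Lemma 4.1.** *For $f_1,\dots,f_m\in\mathcal F$ and $\Phi\in C^1(\mathbb R^m)$,*
$$
\mathbb E\sum_{i=1}^m\partial_i\Phi\big(C[f_1],\dots,C[f_m]\big)\,\dot C[f_i]=0. \tag{6}
$$

*Proof.* Let $f\in C_c^1$ be nonnegative. The functional $L_{\infty,\infty}$ is invariant under dilations, so it equals $1$ almost surely at every constant intensity $t>0$. The Poisson law with intensity $t(1+f)$ is absolutely continuous with respect to the one with intensity $t$. The functional therefore equals $1$ under that law too.

By (4), $\int w(tu)\,\kappa({\rm d}u)=1/t$ for all $t>0$, where $\kappa$ is the measure on $(0,\infty)$ defined by
$$
\int g\,{\rm d}\kappa=\int_0^\infty\mathbb E\big[(1+f(-s^{1/d}Y))\,g(s+\alpha(s))\big]{\rm d}s,\qquad\alpha(s)=(s^{1/d}C)[f].
$$
Since $\kappa((0,u])\le(1+\max f)u$, we may differentiate in $t$. Using $w'(u)=-e^{-u}u^{k-1}/k!$, we obtain
$$
\int u^ke^{-tu}\,\kappa({\rm d}u)=k!\,t^{-k-1}.
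$$
By uniqueness of Laplace transforms, $\kappa$ is Lebesgue measure. In particular $\int te^{-tu}\kappa({\rm d}u)=1$. With $f/t$ in place of $f$, this reads
$$
\int_0^\infty e^{-ts}\,\mathbb E\big[(t+f(-s^{1/d}Y))\,e^{-\alpha(s)}\big]{\rm d}s=1 .
$$

By the fundamental theorem of calculus, the same equality holds with $\alpha'(s)$ in place of $f(-s^{1/d}Y)$. Here $\alpha'(s)=\int_CTf(s^{1/d}z)\,{\rm d}z$, by (1). So the bounded continuous function
$$
s\mapsto\mathbb E\big[(f(-s^{1/d}Y)-\alpha'(s))\,e^{-\alpha(s)}\big]
$$
has zero Laplace transform, and it vanishes. At $s=1$ we get
$$
\mathbb E\big[\dot C[f]\,e^{-C[f]}\big]=0. \tag{7}
$$

For $f=\sum_it_if_i$, the left side of (7) is an entire function of $(t_i)$. Every element of $C_c^1$ is a difference of nonnegative elements, so (7) holds for all $f\in C_c^1$. Since $\dot C[1]=0$, it holds for all $f\in\mathcal F$.

This proves (6) for $\Phi(u)=\exp(-\sum_it_iu_i)$. Differentiating in the $t_i$ at $0$ proves it for polynomials. The variables $C[f_i]$ and $\dot C[f_i]$ are bounded, and polynomials are dense in $C^1$ on a cube, so (6) follows. ∎

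### 4.3 The search region is convex

We now identify sets that differ by null sets, and regard $K$ as the random element $\mathbf 1_K$ of $L^1(\mathbb R^d)$. For a set $D$ of finite positive volume, let $b(D)$ be the vector of lower medians of the coordinates of a uniform point of $D$. Write
$$
S=K-b(K),\qquad\xi=-b(K).
$$
Thus $K=S-\xi$, where $S$ is the shape of the region and $\xi$ is the customer's position in it. Let $m_S$ be the conditional law of $\xi$ given $S$.

**Proposition 4.2.** *Almost surely there is a point $c=c(S)$ such that $m_S=\sigma_{S,c}$.*

*Proof.* Consider functionals
$$
G(D)=\chi(|D|)\,\Phi(D[f_1],\dots,D[f_m]),
$$
with $\chi\in C_c^1(0,\infty)$, $\Phi\in C^1$ and $f_i\in C_c^1$. Define $\partial_xG$ by the chain rule from $\partial_x|D|=1$ and $\partial_xD[f]=f(x)$.

Fix $y\in\mathbb R^d$ and $s>0$, and put $D=y+s^{1/d}C$ and $x=y-s^{1/d}Y$. Apply (6) to the functions $z\mapsto sf_i(y+s^{1/d}z)$. By (1), the result is
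$$
\mathbb E\,\partial_xG(D)=\frac{\rm d}{{\rm d}s}\,\mathbb E\,G(D).
$$
The right side integrates to zero over $s$. Multiply by $\varphi(y)$, where $\varphi\in C_c^\infty$, integrate over $y$ and $s$, and change variables from $y$ to $x$. Now $D=x+s^{1/d}K$ and $y=x+s^{1/d}Y$. Averaging over $Y$ by Fact 2 gives
$$
\iint\mathbb E\big[\partial_xG(D)\,\sigma_{D,x}(\varphi)\big]\,{\rm d}x\,{\rm d}s=0. \tag{8}
$$

The factor $\sigma_{D,x}(\varphi)$ is affine in $x$, and we use this to remove the derivative. Put $\hat x=(1,x)$ and
$$
\mathbf a_\varphi(D)=\big(D[T\varphi],\ -\tfrac1dD[\nabla\varphi]\big)\in\mathbb R^{d+1}.
$$
Then
$$
\mathbf a_\varphi(D)\cdot\hat x=|D|\,\sigma_{D,x}(\varphi),\qquad(\partial_x\mathbf a_\varphi)\cdot\hat x=\varphi(x).
$$
Take $\varphi_0,\dots,\varphi_{d+1}\in C_c^\infty$, and let $\Delta_j=(-1)^j\det(\mathbf a_{\varphi_i})_{i\ne j}$. Cramer's rule gives the polynomial identity $\sum_j\Delta_j\mathbf a_{\varphi_j}=0$. Multiplying it by $G$ and applying $\partial_x$, we find
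$$
\sum_j\partial_x(G\Delta_j)\,\mathbf a_{\varphi_j}\cdot\hat x=-G\sum_j\Delta_j\,\varphi_j(x).
$$
Use (8) for each pair $(G\Delta_j,\varphi_j)$ and sum over $j$. This yields
$$
\iint\mathbb E\Big[\frac{G(D)}s\sum_j\Delta_j(D)\,\varphi_j(x)\Big]{\rm d}x\,{\rm d}s=0 .
$$

Change variables from $x$ to $b=b(D)$, so that $D=b+s^{1/d}S$ and $x=b+s^{1/d}\xi$. Conditioning on $S$ replaces $\varphi_j(x)$ by $m_D(\varphi_j)$, where $m_D$ is the image of $m_S$ under $z\mapsto b+s^{1/d}z$. The set $D$ determines $(b,s,S)$, so the integrand is now an integrable function of $D$ alone.

The bounded functionals $\Phi(D[f_1],\dots,D[f_m])$ form an algebra that generates the Borel $\sigma$-field. By the monotone class theorem,
$$
\sum_j\Delta_j(D)\,m_D(\varphi_j)=0\qquad\text{for almost every }(b,s,S). \tag{9}
$$
Using a countable dense family of test functions, we may take one exceptional set for all choices of $\varphi_0,\dots,\varphi_{d+1}$.

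The left side of (9) is the determinant with rows $(m_D(\varphi_j),\mathbf a_{\varphi_j}(D))$. Hence $m_D$ and the $d+1$ components of $\varphi\mapsto\mathbf a_\varphi(D)$ are linearly dependent. That is,
$$
t_0\,m_D(\varphi)=t_1D[T\varphi]-\tfrac1dD[v\cdot\nabla\varphi]\qquad\text{for all }\varphi\in C_c^\infty,
$$
with $(t_0,t_1,v)\ne0$. Take $\varphi(z)=\zeta(z/R)$ with $\zeta=1$ near the origin, and let $R\to\infty$. This gives $t_0=t_1|D|$.

If $t_1=0$, then $v\ne0$ and $\mathbf 1_D$ is invariant under translations along $v$. This contradicts $0<|D|<\infty$. Hence $m_D=\sigma_{D,v/t_1}$, and undoing the translation and dilation proves the claim. ∎

**Proposition 4.3.** *Almost surely $S$ agrees, up to a null set, with a convex body that contains $c$ and $\xi$.*

*Proof.* Let $\Lambda$ be the set of points $x$ for which the distribution $\sigma_{S,x}$ is nonnegative. It is closed and convex, because $\sigma_{S,x}$ is affine in $x$. It contains $c$ by Proposition 4.2. It contains $\xi$ by Fact 2, so $m_S(\Lambda)=1$ almost surely.

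Let $\psi\in C_c^\infty$ vanish on $\Lambda$, and put
$$
\varphi(z)=\int_0^1\psi\big(c+s^{1/d}(z-c)\big)\,{\rm d}s .
$$
This function is smooth and bounded, and it vanishes on $\Lambda$ by convexity. By (1), $T_c\varphi=\psi$. Apply $m_S=\sigma_{S,c}$ to $\varphi(z)\zeta(z/R)$ and let $R\to\infty$. Bounded convergence gives $S[\psi]=m_S(\varphi)=0$. Thus $|S\setminus\Lambda|=0$. In particular, $\Lambda$ has interior points.

For the reverse inclusion, note that $\sigma_{S,x}=-\frac1d(z-x)\cdot\nabla\mathbf 1_S$ is a nonnegative measure for each $x\in\Lambda$. Taking differences in $x$ shows that $\nabla\mathbf 1_S$ is a locally finite vector measure. Write it as $e(z)\,|\nabla\mathbf 1_S|$ with $\|e(z)\|=1$.

For $|\nabla\mathbf 1_S|$-almost every $z$, we have $(z-x)\cdot e(z)\le0$ for all $x$ in a countable dense subset of $\Lambda$, and hence for all $x\in\Lambda$. This is impossible when $z$ is an interior point of $\Lambda$. So $\mathbf 1_S$ is almost everywhere constant on the interior of $\Lambda$. The constant is $1$, since $|S\cap\Lambda|=1$.

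Therefore $S=\Lambda$ up to a null set. A closed convex set of volume one is compact. ∎

### 4.4 The search region is an ellipsoid

From now on $S$ denotes this convex body. We translate $S$, $\xi$ and $c$ together so that $S$ has centroid $0$. This does not change the $\sigma$-field generated by $S$. Put $\eta=\xi+Y$, so that $C=S-\eta$. Proposition 4.2 and Fact 2 now read
$$
\xi\mid S\ \sim\ \sigma_{S,c},\qquad\eta\mid(S,\xi)\ \sim\ \sigma_{S,\xi}. \tag{10}
$$
By (3), $c=-d\,\mathbb E[\xi\mid S]$ is a measurable function of $S$.

The body $C$ has centroid $-\eta$ and covariance matrix $M/(d+2)$, with $M$ as in Fact 3. For a homogeneous polynomial $f$ of degree $j$, we have $\dot C[f]=f(\xi-\eta)-(1+j/d)C[f]$. The chain rule therefore assigns to $\eta$ and $M$ the rates
$$
\dot\eta=-\xi-\frac\eta d,\qquad\dot M=(d+2)\Big(\xi\xi^{\mathsf T}-\frac Md\Big). \tag{11}
$$
The next lemma extends (6) to these quantities. It also shows that the normal $n=n(\eta)$ may be treated as having rate zero.

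**Lemma 4.4.** *Let $\Psi(\eta,M,n)$ be a $C^1$ function of two vectors in $\mathbb R^d$ and a positive definite matrix, and put $\dot\Psi=\nabla_\eta\Psi\cdot\dot\eta+\nabla_M\Psi\cdot\dot M$. If the random variables $\Psi$ and $\dot\Psi$ are bounded, then $\mathbb E\dot\Psi=0$.*

*Proof.* Let $I=\int_C\|z\|^2{\rm d}z$, whose rate is $\dot I=\|Y\|^2-(1+2/d)I$. Let $v$ be a point of $C$ of largest norm. The subset $\frac34v+\frac14C$ of $C$ has volume $4^{-d}$, and its points have norm at least $\|v\|/2$. Hence $\|v\|^2\le4^{d+1}I$ and $|\dot I|\le4^{d+1}I$.

Let $\chi\in C^1(\mathbb R)$ vanish on $[u_0,\infty)$. We first show that
$$
\mathbb E\big[\chi(I)\dot\Psi+\chi'(I)\,\dot I\,\Psi\big]=0. \tag{12}
$$
Choose $R$ with $4^{-d-1}R^2>u_0$. Choose $f_0\in\mathcal F$ equal to $\|z\|^2$ on $B_R$ and at least $R^2$ elsewhere. If $C\not\subset B_R$, the subset above shows that both $I$ and $C[f_0]$ exceed $u_0$. So only the event $\{C\subset B_R\}$ contributes.

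On this event $I=C[f_0]$, and the monomials defining $\eta$ and $M$ may be replaced by elements of $\mathcal F$ that agree with them on $B_R$. Since $|C|=1$, the matrix $M$ stays in a compact set of positive definite matrices.

To approximate the normal, take a smooth vector field $h$ supported in $B$, equal to $-z$ times a nonnegative radial function. Normalise it so that $\int_{\{z\cdot e<0\}}h=e$ for every unit vector $e$. Put
$$
h_\varepsilon(z)=\varepsilon^{-d}h(z/\varepsilon),\qquad n_\varepsilon=C[h_\varepsilon].
$$
By (10) and Fact 3, $C$ almost surely has a unique outer normal $n$ at the origin. Hence $C/\varepsilon$ increases, up to a null set, to $\{z\cdot n<0\}$ as $\varepsilon\downarrow0$. It follows that $n_\varepsilon\to n$ boundedly.

Now (6) applies to $\chi(I)\Psi(\eta,M,n_\varepsilon)$. It gives (12) with $n_\varepsilon$ in place of $n$, apart from an error bounded by a constant times
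$$
\mathbb E\|h_\varepsilon(-Y)\|+\mathbb E\big\|C[Th_\varepsilon]\big\|.
$$
The first term is $O(\varepsilon^{-d}\,\mathbb P(\|Y\|\le\varepsilon))$, which tends to zero because $\mathbb E\|Y\|^{-d}<\infty$. The $i$-th component of $C[Th_\varepsilon]=\int_{C/\varepsilon}Th$ converges boundedly to
$$
\frac1d\int_{\{z\cdot n<0\}}\operatorname{div}(z\,h_i(z))\,{\rm d}z=0 .
$$
This proves (12).

Finally, choose such functions $\chi$ with $0\le\chi\le1$, $\chi\to1$ pointwise and $\sup_{u>0}|u\chi'(u)|\to0$. The second term of (12) tends to zero, and the first tends to $\mathbb E\dot\Psi$. ∎

**Proposition 4.5.** *Almost surely $S=M^{1/2}B$.*

*Proof.* Put $u=n\cdot\eta>0$. Take $\Psi=\psi(u)$, where $\psi'$ is continuous with compact support in $(0,\infty)$. By (11),
$$
\dot\Psi=-u\psi'(u)\Big(\xi\cdot\eta^*+\frac1d\Big).
$$
Both $\xi$ and $-\xi/d$ lie in $S$, the latter because it is the mean of $\sigma_{S,\xi}$. Hence $-d\le\xi\cdot\eta^*\le1$, and Lemma 4.4 applies. Letting $u\psi'(u)$ tend boundedly to $1$, we obtain
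$$
\mathbb E[\xi\cdot\eta^*]=-\frac1d .
$$
On the other hand, (10) and (3) give
$$
\mathbb E[\xi\cdot\eta^*]=\mathbb E\int(\xi\cdot y^*)(1-\xi\cdot y^*)\,{\rm d}\sigma_{S,0}=-\frac1d\,\mathbb E\int y^*\cdot My^*\,{\rm d}\sigma_{S,0}.
$$
So $\mathbb E\int y^*\cdot My^*\,{\rm d}\sigma_{S,0}=1$. We also have $y\cdot y^*=1$, and (3) gives $\int y\cdot M^{-1}y\,{\rm d}\sigma_{S,0}=1$. Therefore
$$
\mathbb E\int\big\|M^{1/2}y^*-M^{-1/2}y\big\|^2\,{\rm d}\sigma_{S,0}=1-2+1=0. \tag{13}
$$
Almost surely, then, $y^*=M^{-1}y$ and hence $y\cdot M^{-1}y=1$ for $\sigma_{S,0}$-almost every $y$. The support of $\sigma_{S,0}$ is all of $\partial S$, so $S$ is the ellipsoid $M^{1/2}B$. ∎

The nonnegativity of the integral in (13) is the trace form of the inequality of [8]. It is the reason why the imbalances of different shapes cannot cancel in a mixture.

### 4.5 The direction is uniform

**Proposition 4.6.** *If $d\ge2$, then $c=0$ almost surely.*

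*Proof.* Put $Q=M^{-1}$. Since $|S|=1$, we have $\det Q=|B|^2$. By (10) and (3), given $S$ the vector $Q^{1/2}\xi$ has density $u\mapsto1-Q^{1/2}c\cdot u$ with respect to the uniform law on the unit sphere.

Fix a positive definite matrix $W$, and put
$$
\tau=\operatorname{tr}(WQ),\qquad a=\frac{d^2-1}2,\qquad\Psi=\tau^{-a}\eta .
$$
By (11),
$$
\dot\tau=-(d+2)\Big(\xi\cdot QWQ\xi-\frac\tau d\Big),\qquad\dot\Psi=-\tau^{-a}\Big(\xi+\frac\eta d\Big)-a\,\tau^{-a-1}\dot\tau\,\eta .
$$

We check that these are bounded. Let $q\ge|B|^{2/d}$ be the largest eigenvalue of $Q$. Since $\det Q$ is fixed, every point of $S$ has norm $O(q^{(d-1)/2})$. Also $\tau$ is at least a positive constant times $q$, and $|\dot\tau|\le(d+2)\tau$. As $a\ge(d-1)/2$, both $\Psi$ and $\dot\Psi$ are bounded. Lemma 4.4, applied to each coordinate, gives $\mathbb E\dot\Psi=0$.

Since $\mathbb E[\eta\mid S,\xi]=-\xi/d$,
$$
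\mathbb E[\dot\Psi\mid S,\xi]=-\Big(1-\frac1{d^2}\Big)\tau^{-a}\xi+\frac ad\,\tau^{-a-1}\dot\tau\,\xi .
$$
The uniform law on the sphere has vanishing odd moments, and its fourth moments are $(\delta_{ij}\delta_{lm}+\delta_{il}\delta_{jm}+\delta_{im}\delta_{jl})/(d(d+2))$. Hence
$$
\mathbb E[\xi\mid S]=-\frac cd,\qquad\mathbb E\big[(\xi\cdot QWQ\xi)\,\xi\mid S\big]=-\frac{\tau c+2WQc}{d(d+2)} .
$$
It follows that $\mathbb E[\dot\tau\,\xi\mid S]=\frac2dWQc-\frac2{d^2}\tau c$, and so
$$
\mathbb E[\dot\Psi\mid S]=\frac{d^2-1-2a}{d^3}\,\tau^{-a}c+\frac{2a}{d^2}\,\tau^{-a-1}WQc .
$$
The first term vanishes by the choice of $a$. Because $d\ge2$, we have $a>0$, and therefore
$$
\mathbb E\big[(\operatorname{tr}WQ)^{-a-1}\,Qc\big]=0\qquad\text{for every positive definite }W. \tag{14}
$$
This expectation converges absolutely, since $\|Qc\|\le q^{1/2}$.

By Proposition 4.5, $c$ is a function of $Q$. Consider the image of the vector measure $t^a\,Qc\,{\rm d}t\,\mathbb P({\rm d}Q)$, $t>0$, under the map $(t,Q)\mapsto tQ$. Its Laplace transform at $W$ is $\Gamma(a+1)$ times the left side of (14). This transform converges absolutely and vanishes on an open set of symmetric matrices, so the image measure is zero. The map $(t,Q)\mapsto tQ$ is injective because $\det Q$ is fixed. Hence $Qc=0$ almost surely. ∎

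*Proof of Theorem 2.2.* If two search regions agree up to a null set, their gauges agree almost everywhere. For uniform stations they therefore give the same matrix $P$ almost surely. So (i) follows from Theorem 2.1.

For (ii), suppose first that $L=1$ almost surely. By (10) and Propositions 4.5 and 4.6, the vector $U=-M^{-1/2}\xi$ is uniform on the sphere and independent of $M$. Up to a null set,
$$
K=S-\xi=M^{1/2}(B+U),
$$
so $K$ is of Voronoi type.

Consequently, if $K$ is not of Voronoi type, then $L$ is not almost surely $1$. Since $\mathbb EL=1$, there is a number $\theta>1$, not an atom of $L$, with $\mathbb P(L>\theta)>0$. Put
$$
\rho_0=\frac1{1-p+p\theta},\qquad\delta=\tfrac12\,\mathbb P(L>\theta).
$$
Proposition 3.1 gives the claim at $\lambda/\mu=\rho_0$, and $\mathcal O_N$ is nondecreasing in $\lambda/\mu$. ∎

**Remark 4.1.** Together with Proposition 3.1, the proof shows that for $d\ge2$ we have $L=1$ almost surely exactly when $K$ is of Voronoi type. By [7, Theorem 4.1], an invariant transport kernel preserves a stationary point process exactly when it preserves its Palm distribution. So the regions of Voronoi type are also the only ones for which $\Xi\cup\{0\}$, viewed from the station chosen by a shifting customer, has its original law.

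## 5 Proof for one dimension

*Proof of Theorem 2.4.* Suppose that $K$ is almost surely one-sided. Let $\ell$ and $r$, with $\ell+r=p$, be the probabilities that a customer tries to go left and right. Consider a station with at least $k$ stations on each side. It keeps its own customers at rate $\lambda(1-p)$. It receives rate $\lambda r/k$ from each of the $k$ stations to its left, and $\lambda\ell/k$ from each of the $k$ stations to its right. Its effective rate is therefore $\lambda$, and at most $2k$ stations can be overloaded.

Conversely, suppose that $L=1$ almost surely. Propositions 4.2 and 4.3 hold for $d=1$, with $S=[-\frac12,\frac12]$. The law $\sigma_{S,c}$ of $\xi$ is carried by the two endpoints, so $K$ is almost surely one-sided. For any other law of $K$, the variable $L$ is thus not almost surely $1$, and the last paragraph of the proof of Theorem 2.2 applies. ∎

## 6 Travel distance and numerical values

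*Proof of Corollary 2.3.* Fix $\gamma$. By (2), the map $v\mapsto(\gamma(v)^d,v/\gamma(v))$ turns the stations of finite cost into a unit-rate Poisson process on $(0,\infty)$, with independent marks distributed as $Y$. The displacement of a shifting customer therefore has the law of $E_J^{1/d}Y$, where $E_J$ is the $J$-th point of that process. The variable $E_J$ is independent of $Y$, and its law does not depend on $K$. Under the NNS strategy, $\|Y\|=|B|^{-1/d}$. So the ratio of mean lengths is $|B|^{1/d}\,\mathbb E\|Y\|$.

For a balanced strategy, Theorem 2.2 and (3) give $Y=A(U+V)$. Here the pair $(U,V)$ is independent of $A$ and has density $1+u\cdot v=\frac12\|u+v\|^2$ with respect to the law of two independent uniform unit vectors. The direction $\Theta$ of $U+V$ is uniform and independent of its length.

Polar coordinates give $\mathbb E[\|A\Theta\|^{-d}\mid A]=1/|\det A|=|B|$. By Jensen's inequality, $\mathbb E\|A\Theta\|\ge|B|^{-1/d}$, with equality exactly when $AB$ is almost surely a ball.

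Finally, for independent uniform unit vectors $u,v$, the variable $H=\|u+v\|^2/4$ has the $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ law. Hence $\mathbb E\|U+V\|=4\,\mathbb EH^{3/2}=\beta_d$. ∎

The table lists some values of this factor, which does not depend on $k$ or $p$.

| $d$ | $2$ | $3$ | $4$ | $d\to\infty$ |
|---|---|---|---|---|
| $\beta_d$ | $\frac{16}{3\pi}\approx1.698$ | $\frac85=1.600$ | $\frac{512}{105\pi}\approx1.552$ | $\sqrt2\approx1.414$ |

In the plane, with $k=1$ and load close to one, nearest neighbour shifts overload about a quarter of the stations [5]. The Voronoi shift with a round ball overloads none, and its shifts are about 70% longer on average.

## 7 Conclusions and future work

We have determined all gauge strategies that avoid overload on uniformly placed stations. On the line they are the left-right strategies, with any bias. In higher dimensions they are the Voronoi shifts, and no bias is possible.

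### 7.1 Preferences that are not gauges

Neither finite volume nor homogeneity can simply be dropped from Definition 2.1. Applying the symmetric left-right strategy to the first coordinates of the stations gives a symmetric routing matrix. Its search regions are slabs of infinite volume.

For the second assumption, let the customer cut space into parallel tubes by a uniformly shifted grid, and apply the symmetric left-right strategy within the current tube. This is again symmetric, but the resulting ranking of displacements is not homogeneous. We do not know a description of all balanced random rankings.

### 7.2 Dependent ranks and nearly balanced strategies

Lemma 4.1 uses the fact that the rank $J$ is uniform and independent of the gauge. We have not decided whether a dependence between the two can produce further balanced strategies.

Our proof also gives no explicit values for $\rho_0$ and $\delta$. It would be useful to bound them in terms of a distance from the Voronoi shifts. For convex regions, the integral in (13) is a natural measure of how far the shape is from an ellipsoid.
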